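# Limits of Fixed-Probe Trace Estimation for Tuning Nyström Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The centers of a Nyström kernel model can be learned by minimizing a complexity penalized objective. To do so at scale, Meanti et al. (2022) estimate the traces in their objective with $t$ random probe vectors that stay fixed during optimization. We determine how small $t$ can be, in fixed design regression with Gaussian noise and Gaussian probes.

For their stochastic objective, with any fixed kernel and constant signal and noise levels, all stationary points have test error $\Omega(t^{-1/2})$ with probability at least $1/5$, whatever the sample size $n$. Probing the whole Nyström residual removes this floor, but the centers can then overfit the probes. For global minimizers with $m$ Gaussian centers in dimension $d$, the worst case excess error has order $\min\{1,md/(tn)\}$. This holds when $t\le m-2$, the ratios $d/t$ and $n/m$ are large, $m=n^{\Omega(1)}$, and the inputs and inverse regularization are polynomially bounded. With $m+1$ probes the excess drops to $O(m/n)$ for every kernel.

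Finally, we show that the worst case distortion of the residual trace over all centers is asymptotically $(1\pm\sqrt{m/t})^2$ for $t>m$. This gives the sharp constant for Gaussian projection-cost preserving sketches.

## 1 Introduction

Kernel ridge regression (KRR) is commonly scaled to large datasets by restricting the solution to the span of $m$ kernel functions (Bach, 2013; Rudi et al., 2015). Their centers can be treated as hyperparameters, as in sparse Gaussian processes (Titsias, 2009). Meanti et al. (2022) proposed an objective for this purpose, with two penalties: the effective dimension, and the trace of the Nyström residual. Computing these traces takes $O(nm^2)$ operations, which stochastic trace estimation reduces to $O(nmt)$. Their large experiments use $m=5000$ centers and $t=20$ Gaussian probes, drawn once.

The support for so few probes is empirical. Guarantees for a single trace do not apply, because the optimizer moves $md$ coordinates after the probes have been drawn. In this paper we ask how far the saving can go, and measure the answer by the test error of the selected model. We assume a fixed design, Gaussian noise and Gaussian probes.

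We first show that, for a fixed kernel, estimating only one of the two terms of the residual leaves an error floor of order $t^{-1/2}$ with constant probability. We then consider the natural repair, which uses the same probes on both terms. Our main construction shows that $t+2$ Gaussian centers can cancel the estimated residual on a cluster of points while fitting $d+1$ noise coordinates there. Global minimizers can therefore have about $md/t$ degrees of freedom.

A matching upper bound holds when $m=n^{\Omega(1)}$ and the inputs and inverse regularization are polynomially bounded. In that regime, and for $m\ll n$, order $\min\{m,d\}$ probes are necessary and sufficient to recover the guarantee of exact traces. Approximating the penalty itself to small relative error, over all centers, is harder: for large lengthscales it requires at least $m$ probes even in the plane.

Section 2 defines the objectives and reviews earlier guarantees. Section 3 gives the bounds on the test error, and Section 4 the bounds on the penalty. Section 5 concludes, and Appendix A contains complete proofs.

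## 2 Background

### 2.1 Learning the Model and Its Centers

We observe $Y=f^*(X)+\epsilon$ at fixed inputs $X=(x_1,\dots,x_n)$, where $n\ge2$, $\epsilon\sim N(0,\sigma^2I)$ and $0<\sigma\le1$. We write $\|v\|_n^2=\|v\|^2/n$, and identify functions with their values on $X$ inside this norm. The test, empirical and regularized errors are
$$L(f)=\|f-f^*\|_n^2,\qquad \hat L(f)=\|f-Y\|_n^2,\qquad \hat L_\lambda(f)=\hat L(f)+\lambda\|f\|_{\mathcal H}^2 .$$

A configuration $\theta=(\lambda,Z,\gamma)$ has three parts:

- a regularization parameter $\lambda>0$, restricted to $\lambda\ge\lambda_0$ for a given $\lambda_0\ge0$;
- centers $Z=(z_1,\dots,z_m)$ anywhere in the input space, with $1\le m\le n$ and repetitions allowed;
- a kernel $k_\gamma$ with RKHS $\mathcal H$, where $\gamma$ ranges over a finite set $\Gamma$.

The Gaussian kernel on $\mathbb R^d$ is $k_\gamma(x,x')=\exp(-\|x-x'\|^2/2\gamma^2)$.

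The Nyström estimator $\hat f_\theta$ minimizes $\hat L_\lambda$ over $\mathcal H_Z=\operatorname{span}\{k_\gamma(z_j,\cdot)\}$. Let $K$ be the kernel matrix of the inputs and $\widetilde K=K_{nm}K_{mm}^\dagger K_{nm}^\top$ its Nyström approximation. Then $0\preceq\widetilde K\preceq K$, and $\hat f_\theta(X)=HY$ with $H=\widetilde K(\widetilde K+n\lambda I)^{-1}$.

### 2.2 Objective Functions

Let $R\in\mathbb R^{n\times t}$ be a standard Gaussian matrix independent of $\epsilon$. Its columns are the probes. The estimator of Girard (1989) and Hutchinson (1989) is $\operatorname{tr}_R(A)=t^{-1}\operatorname{Tr}(R^\top AR)$. We study three objectives of the form
$$\mathcal L(\theta)=\frac{2D}{n}+\frac{2\Delta}{n\lambda}\hat L_\lambda(\hat f_\theta)+2\hat L(\hat f_\theta)+\lambda\|\hat f_\theta\|_{\mathcal H}^2. \tag{1}$$

**Exact objective.** Taking $D=\operatorname{Tr}H$ and $\Delta=\operatorname{Tr}(K-\widetilde K)$ gives $\mathcal L^{\rm exact}$, the criterion of Meanti et al. (2022).

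**Split objective.** Taking $D=\operatorname{tr}_RH$ and $\Delta=\operatorname{Tr}K-\operatorname{tr}_R\widetilde K$ gives $\mathcal L^{\rm split}$. This is the stochastic trace approximation of their Section 4. They also mention a subsampling alternative, which we do not analyze.

**Paired objective.** Taking $D=\operatorname{tr}_RH$ and $\Delta=\operatorname{tr}_R(K-\widetilde K)\ge0$ gives $\mathcal L^{\rm pair}$. It needs the scalar $\operatorname{tr}_RK$ once per kernel. Computing this directly takes time quadratic in $n$, so the paired objective is an idealized repair in which that scalar is granted.

We say that $\hat\theta$ is *tuned* with $\mathcal L$ if it is measurable and $\mathcal L(\hat\theta)\le\inf_\theta\mathcal L(\theta)+1/n$. Our benchmark is the best expected value of the exact objective above its noise level,
$$\mathcal E=\inf_\theta\ \mathbb E\,\mathcal L^{\rm exact}(\theta)-2\sigma^2 .$$
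We call $\mathbb E L(\hat f_{\hat\theta})-\mathcal E$ the *excess error*.

### 2.3 Existing Guarantees

**Model selection.** The risk bound of Meanti et al. (2022) concerns a fixed configuration and exact traces. Arlot and Bach (2009) give oracle inequalities for selection among linear estimators. Nieman and Szabó (2025) obtain adaptive rates for sparse Gaussian processes with spectral features. These results do not cover centers fitted to estimated traces.

**Fixed probes.** Reusing probes is a form of sample average approximation (Anitescu et al., 2012). Matti et al. (2025) bound the estimation error integrated over one parameter. Saibaba and Ipsen (2025) bound the additive optimization error for Rademacher probes. Their covering bound asks for a number of probes proportional to the number of parameters, which here is $md$.

**Projection-cost preservation.** Gaussian sketches with $t\ge C(m+\log(1/\delta))/\varepsilon^2$ preserve all rank $m$ projection costs within $1\pm\varepsilon$, with probability $1-\delta$ (Cohen et al., 2015; Musco and Musco, 2020). This applies to the paired penalty. The constant $C$ is unspecified, and the result says nothing for $t<m$, where probes save computation.

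## 3 Hyperparameter Optimization with Fixed Probes

We begin with the split objective, which underfits.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix a design, a target and one kernel with $K\ne0$. With probability at least $1/5$, every $(\lambda,Z)$ at which $\partial_\lambda\mathcal L^{\rm split}\ge0$, with any number of centers, satisfies*
$$L(\hat f_\theta)\ge \frac{c\,\min\{\|f^*\|_n^2,\sigma^2\}}{\sqrt t}.$$

*Proof sketch.* No choice of centers brings $\Delta$ below $\operatorname{Tr}K-\operatorname{tr}_RK$, which is often at least a constant times $\|K\|/\sqrt t$. The derivative condition then forces a large $\lambda$, and hence a large bias. ∎

**Remark 1 (Stationary points).** The theorem covers all stationary points and local minimizers. For constant signal and noise levels, reaching error $n^{-1/2}$ with probability above $4/5$ requires $t=\Omega(n)$. There is also a failure of the opposite sign: if $\Delta<0$ at some $Z$ and $Y\notin\operatorname{range}\widetilde K$, then (1) tends to $-\infty$ as $\lambda\to0$.

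Pairing removes both problems. The next result shows that it allows overfitting instead.

**Theorem 2.** *There is an absolute constant $a_0$ with the following property. Let $t,J\ge1$ be integers with*
$$d\ge2t+2,\qquad J(t+2)\le m,\qquad J(d+1)\le n .$$
*Take Gaussian kernels with $1\in\Gamma$, let $\lambda_0\le n^{-a_0}$, and let $f^*\equiv1$. There is a design in $\mathbb R^d$ with $\|x_i\|\le n^{a_0}$ for which $\mathcal E\le m/n$, and every $\hat\theta$ tuned with $\mathcal L^{\rm pair}$ satisfies*
$$\left|\sqrt{\mathbb E L(\hat f_{\hat\theta})}-\sigma\sqrt{\frac{J(d+1)}{n}}\right|\le2\sqrt{\frac mn}.$$

*Proof sketch.* The design has $J$ small, distant clusters, on each of which the model is nearly affine. In each cluster one center supplies the constant, and $t$ centers reproduce the linear parts of the probes. The estimated residual then nearly vanishes, so $\lambda$ can be tiny. One more center fits the linear part of the noise. The clusters are anisotropic, which keeps the estimated effective dimension of order $m$. ∎

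The following upper bound shows that this construction has the largest possible order of overfitting when $m=n^{\Omega(1)}$.

**Theorem 3.** *For every design and target, a tuned $\hat\theta$ satisfies*
$$\mathbb E L(\hat f_{\hat\theta})\le\mathcal E+\frac1n+C\sigma^2\,\frac{\min\{M,n\}+\log|\Gamma|}{n}$$
*in each of the following cases.*

*(a) The objective is $\mathcal L^{\rm exact}$, the kernels are arbitrary, and $M=m$.*

*(b) The objective is $\mathcal L^{\rm pair}$ with $t\ge m+1$, the kernels are arbitrary, and $M=m$.*

*(c) The objective is $\mathcal L^{\rm pair}$ with any $t\ge1$, and the kernels are Gaussian on $\mathbb R^d$. For some $a\ge1$ we have $\lambda_0\ge n^{-a}$ and $\|x_i\|\le n^a\gamma$ for all $i$ and all $\gamma\in\Gamma$. Here*
$$M=m+\frac{md}{t}\cdot\frac{\log n}{\log 2m}.$$

*The constant $C$ is absolute in (a) and (b), and depends only on $a$ in (c).*

*Proof sketch.* The penalty does not have to be accurate. If it stays above twice the $(N+1)$-th eigenvalue of $K$, then at most about $N$ noise coordinates can be overfitted. On the leading $N$ eigenvectors the probes form $Nt$ independent Gaussian numbers. To cancel them the optimizer has $mt$ linear coefficients and $md$ center coordinates. Balancing $Nt$ against $mt+md$ gives (c). ∎

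**Corollary 1.** *Fix $a\ge a_0$ and $\beta>0$. Take the Gaussian kernel with $\Gamma=\{1\}$ and $\lambda_0=n^{-a}$. Suppose that $m\ge n^\beta$, $t\le m-2$ and $\sigma^2\min\{d/t,n/m\}\ge C_0$, where $C_0$ is a large absolute constant. Over all targets and all designs with $\|x_i\|\le n^a$, the worst case excess error of tuning with $\mathcal L^{\rm pair}$ is*
$$\Theta\!\left(\sigma^2\min\Big\{1,\frac{md}{tn}\Big\}\right),$$
*with constants depending only on $a$ and $\beta$.*

**Remark 2 (A jump within three probes).** Take $\Gamma=\{1\}$, $J=1$, $d=n-1$ and $3\le m=o(n)$ in Theorem 2. With $m-2$ probes the expected test error tends to $\sigma^2$. On the same design, with $m+1$ probes, it is $O(m/n)$ by Theorem 3(b).

**Remark 3 (Using one exact trace).** The lower bounds concern the two stochastic objectives above, and one exact evaluation can avoid them. For a single kernel, fix $m$ centers $Z_0$, compute $\Delta_0=\operatorname{Tr}(K-\widetilde K_{Z_0})$, and use
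$$D=\operatorname{tr}_RH,\qquad \Delta=\Delta_0+[\operatorname{tr}_R(\widetilde K_{Z_0}-\widetilde K_Z)]_+ .$$
Then $\Delta\ge\Delta_0$ and $\mathbb E\Delta\le\Delta_0+\operatorname{Tr}(K-\widetilde K_Z)$. The proof of Theorem 3(a) applies even with $t=1$, after adding $\Delta_0$ to the residual trace in the definition of $\mathcal E$.

## 4 Uniform Approximation of the Penalty

One could try to justify fixed probes by showing that the paired penalty is close to the exact one for all centers. We now determine how close it is in the worst case.

**Theorem 4.** *Fix $K\succeq0$ and $\delta\in(0,1)$. Set*
$$v=\max\Big\{3(m+1)^{1/4},\ \sqrt{32\log\tfrac{6(m+1)}{\delta}}\Big\},\qquad \kappa=\frac{\sqrt{m+1}+2v}{\sqrt t}.$$
*With probability at least $1-\delta$, every matrix $0\preceq\widetilde K\preceq K$ of rank at most $m$ satisfies*
$$(1-\kappa)_+^2\operatorname{Tr}(K-\widetilde K)\le\operatorname{tr}_R(K-\widetilde K)\le(1+\kappa)^2\operatorname{Tr}(K-\widetilde K).$$

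*Proof sketch.* Each inequality follows from the positivity of the first $m+1$ elementary symmetric functions of the eigenvalues of one random matrix. These functions are positive combinations of shifted Wishart determinants of size at most $m+1$. We control such combinations by concentration, whatever their weights. ∎

**Remark 4 (Projection costs).** Take $K=A^\top A$ and $\widetilde K=A^\top PA$, with $P$ an orthogonal projection of rank at most $m$. The theorem compares $\|(I-P)AR\|_F^2/t$ with $\|(I-P)A\|_F^2$. For $\log(1/\delta)=o(m)$ we have $\kappa\sim\sqrt{m/t}$. To leading order, preserving all projection costs is therefore no harder than embedding one subspace of dimension $m$. To our knowledge this sharp form of the result of Cohen et al. (2015) is new.

Gaussian centers have only $md$ parameters, so one might expect a better bound in low dimension. There is none that holds for all lengthscales.

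**Theorem 5.** *Let $d\ge2$, $q\ge1$ and $m=\binom{q+d}{d}-1$. Suppose that no nonzero polynomial of degree at most $q$ vanishes on $X$. Let $V$ be the $m$-dimensional space of vectors $p(X)$ with $\deg p\le q$ and $\sum_ip(x_i)=0$. For the Gaussian kernel and every fixed matrix $R$,*
$$\limsup_{\gamma\to\infty}\ \inf_Z\frac{\operatorname{tr}_R(K-\widetilde K)}{\operatorname{Tr}(K-\widetilde K)}\le\min_{u\in V,\,\|u\|=1}\frac{\|R^\top u\|^2}{t},$$
$$\liminf_{\gamma\to\infty}\ \sup_Z\frac{\operatorname{tr}_R(K-\widetilde K)}{\operatorname{Tr}(K-\widetilde K)}\ge\max_{u\in V,\,\|u\|=1}\frac{\|R^\top u\|^2}{t}.$$

*Proof sketch.* Place the centers on the zero set of a polynomial $p$. As $\gamma$ grows, the normalized residual converges to the projection onto $p(X)$. ∎

**Remark 5 (Sharpness).** If $t<m$, the minimum is zero for every choice of probes. For Gaussian probes with $m\to\infty$ and $m/t\to y\in(0,1)$, the minimum and maximum converge in probability to $(1\mp\sqrt y)^2$ (Bai and Yin, 1993). Both constants of Theorem 4 are thus attained by the Gaussian kernel in the plane. This is a statement about relative error, and the residuals involved are very small.

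## 5 Conclusions

We have quantified what is lost when Nyström centers are tuned against fixed probes. For a fixed kernel, the split objective has an error floor of order $t^{-1/2}$ with constant probability. In the regime of Corollary 1, the paired objective can overfit order $md/t$ noise coordinates, and no more.

The overfitting example is a worst case design and concerns near-global minimizers. Whether gradient descent finds such configurations on typical data remains open. So does the extension of Theorem 3 to a continuum of lengthscales.

## A Full Derivation of the Bounds

We first fix notation and list the standard facts we use. Three preliminary lemmas follow, and then the proofs of the main results.

### A.1 Definitions

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, with $\mu_j=0$ for $j>n$. Write $s=n\lambda$, $\hat f=\hat f_\theta$ and $\rho=\lambda\|\hat f\|_{\mathcal H}^2$. The closed form of the estimator gives
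$$\hat L_\lambda(\hat f)=\tfrac1nY^\top(I-H)Y,\qquad \rho=\tfrac1nY^\top H(I-H)Y=\langle\hat f,Y-\hat f\rangle_n. \tag{2}$$
For $r\in\mathbb R^n$, the residual is a squared distance in $\mathcal H$:
$$r^\top(K-\widetilde K)r=\operatorname{dist}^2\Big(\sum_ir_ik_\gamma(x_i,\cdot),\ \mathcal H_Z\Big). \tag{3}$$
The Gaussian kernel with $\gamma=1$ has the feature map
$$x\mapsto e^{-\|x\|^2/2}\big(x^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}. \tag{4}$$
We write $P_B$ for the orthogonal projection onto the range of a matrix $B$.

**(F1)** Let $G$ be a standard Gaussian $p\times q$ matrix with $p\ge q$. Each of the events $s_{\max}(G)>\sqrt p+\sqrt q+v$ and $s_{\min}(G)<\sqrt p-\sqrt q-v$ has probability at most $e^{-v^2/2}$ (Davidson and Szarek, 2001). If $p=q+2$, then $\mathbb E\|G^\dagger\|_F^2=q$ (Halko et al., 2011, Proposition 10.1).

**(F2)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{x(F-\mathbb EF)}\le e^{x^2\ell^2/2}$ for all real $x$.

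**(F3)** We have $\mathbb Ee^{\chi^2_\nu/4}=2^{\nu/2}$, and $\mathbb P(\chi_\nu^2\le x)\le(ex/\nu)^{\nu/2}$ for $0<x\le\nu$.

**(F4)** A positive semidefinite quadratic form $Q$ in centered Gaussian variables satisfies $\mathbb P(Q\le\mathbb EQ)\ge1/2$ (Székely and Bakirov, 2003). A nonzero polynomial $p$ of degree at most two in standard Gaussian variables satisfies $\mathbb P(|p|\le\alpha(\mathbb Ep^2)^{1/2})\le C\sqrt\alpha$ (Carbery and Wright, 2001).

**(F5)** A family of $S$ polynomials of degree at most $b$ in $\nu$ real variables realizes at most $(50bS)^\nu$ sign vectors in $\{-,0,+\}^S$. This is a weak form of Warren's bound (Matoušek, 2002, Theorem 6.2.1).

**(F6)** An irreducible real polynomial that takes both signs divides every polynomial vanishing on its real zero set (Bochnak et al., 1998, Theorem 4.5.1).

### A.2 Preliminary Results

For the exact or paired objective, define the *apparent rank* of the kernel $k_\gamma$ by
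$$N_\gamma=\min\Big\{N\ge0:\ \mu_{N+1}\le\tfrac12\inf_Z\Delta+\lambda_0\Big\}\le n .$$
Let $\Pi_\gamma$ project onto the span of $f^*(X)$ and the first $N_\gamma$ eigenvectors of $K$. Both $N_\gamma$ and $\Pi_\gamma$ are independent of $\epsilon$.

**Lemma 1 (The objective bounds the test error).** *For the exact and paired objectives, every $\theta$ satisfies*
$$L(\hat f_\theta)\le\mathcal L(\theta)-2\|\epsilon\|_n^2+4\|\Pi_\gamma\epsilon\|_n^2+\tfrac4n\|\epsilon\|_n^2 .$$

*Proof.* Set $Q=I-\Pi_\gamma$, $\mu=\mu_{N_\gamma+1}$ and $g=\hat f-f^*$. Let $b=\|Q\epsilon\|_n$ and $w=\|Q\hat f\|_n=\|Qg\|_n$. We drop $D\ge0$ from (1) and expand $\hat L(\hat f)=\|\epsilon-g\|_n^2$. This gives
$$\mathcal L-2\|\epsilon\|_n^2-\|g\|_n^2\ge\big[\|\Pi_\gamma g\|_n^2-4\langle\Pi_\gamma\epsilon,g\rangle_n\big]+\big[w^2-4bw+\rho\big]+\frac{2\Delta}{s}\hat L_\lambda(\hat f).$$
The first bracket is at least $-4\|\Pi_\gamma\epsilon\|_n^2$.

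Since $\|QKQ\|\le\mu$, we have $w^2\le\mu\rho/s$. If $\mu=0$, then $w=0$ and we are done. Otherwise, using $QY=Q\epsilon$ and minimizing over $w$,
$$w^2-4bw+\rho\ge-\frac{4b^2\mu}{\mu+s},\qquad \hat L_\lambda(\hat f)\ge(b-w)^2+\frac{sw^2}{\mu}\ge\frac{b^2s}{\mu+s}.$$
The last two terms therefore sum to at least
$$-\frac{4b^2(\mu-\Delta/2)}{\mu+s}\ge-\frac{4b^2\lambda_0}{s}\ge-\frac4n\|\epsilon\|_n^2 .\qquad∎$$

The next proof counts sign patterns, as Goldberg and Jerrum (1995) do for VC dimension. This avoids any assumption on the location or separation of the centers.

**Lemma 2 (Bounding the apparent rank).** *In each case of Theorem 3, for every $\gamma\in\Gamma$ and $u>0$,*
$$\mathbb P\big(N_\gamma>C(M+u)\big)\le2e^{-u}.$$

*Proof.* In case (a), $\Delta\ge\sum_{j>m}\mu_j\ge2\mu_{m+2}$, so $N_\gamma\le m+1$.

*A common reduction.* In case (b), let $\varphi(x)=k_\gamma(x,\cdot)$. In case (c), rescale to $\gamma=1$ and let $\varphi$ keep the coordinates of (4) of degree at most
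$$q=\lceil2n^{2a}+(a+1)\log n\rceil .$$
The squared norm discarded at $x_i$ is the probability that a Poisson variable of mean $\|x_i\|^2$ exceeds $q$. It is at most $e^{2n^{2a}-q}\le\lambda_0/n$. So in both cases the eigenvalues $\nu_j$ of the Gram matrix of the $\varphi(x_i)$ satisfy $\nu_j\ge\mu_j-\lambda_0$.

Fix $N$. If $\nu_N=0$, then $N_\gamma\le N$. Otherwise write the singular value decomposition as
$$\sum_ir_i\varphi(x_i)=\sum_j\sqrt{\nu_j}\,\langle u_j,r\rangle\,w_j ,$$
and set $\Lambda w=(\langle w_j,w\rangle/\sqrt{\nu_j})_{j\le N}$. The matrix $G$ with rows $u_j^\top R$, $j\le N$, is standard Gaussian. Let $P(Z)$ project $\mathbb R^N$ onto the span of the $\Lambda\varphi(z_j)$. Truncation is a contraction and $\|\Lambda\|^2=1/\nu_N$, so (3) gives
$$\Delta\ge\frac{\nu_N}{t}\|(I-P(Z))G\|_F^2 .$$
Hence $N_\gamma\le N$ whenever
$$\inf_Z\|(I-P(Z))G\|_F^2\ge2t. \tag{5}$$

*Case (b).* The left side of (5) is at least $\sum_{j>m}s_j(G)^2$. Put $v=\sqrt{2u}$ and apply (F1), with failure probability $e^{-u}$.

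- If $\sqrt t\ge2(\sqrt{m+8}+v)$, take $N=m+8$. All $N$ singular values are at least $\sqrt t/2$, which gives (5).
- Otherwise take $N=\lceil(3\sqrt t+v)^2\rceil\le C(m+u)$. All $t\ge m+1$ singular values are at least $2\sqrt t$, which again gives (5).

*Case (c).* Take $N\ge\max\{2m,2400\}$. The map $\pi(z)=e^{\|z\|^2/2}\Lambda\varphi(z)$ is polynomial of degree at most $q$. Each nonzero $P(Z)$ equals $B(B^\top B)^{-1}B^\top$, where $B$ has $j\le m$ independent columns $\pi(z_i)$. Its entries are ratios of polynomials of degree at most $2mq$ in $jd$ variables, with positive denominator $\det B^\top B$.

Compare each entry with all the multiples of $N^{-2}$ in $[-1,1]$. This takes at most $3N^4$ polynomial sign tests. Two projections with the same outcomes are within $1/N$ in Frobenius norm. By (F5), the set of all $P(Z)$ contains a deterministic $1/N$-net of size at most
$$\sum_{j=0}^m(300mqN^4)^{jd}\le(qN^6)^{md}.$$

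For $P$ in the net, $\|(I-P)G\|_F^2$ is chi-squared with at least $Nt/2$ degrees of freedom. By (F3),
$$\mathbb P\big(\|(I-P)G\|_F^2\le9t\big)\le(18e/N)^{Nt/4}\le N^{-Nt/8},$$
$$\mathbb P\big(\|G\|_F^2>N^2t\big)\le e^{-N^2t/8}.$$
Outside these events, $\|(I-P(Z))G\|_F\ge3\sqrt t-\sqrt t$ for all $Z$, so (5) holds. The total failure probability is at most $2e^{-u}$ once
$$N\ge\frac{8md}{t}\Big(6+\frac{\log q}{\log2m}\Big)+8u .$$
Finally, $\log q\le C\log n$ with $C$ depending only on $a$. ∎

Let $e_j$ denote the $j$-th elementary symmetric polynomial. The last lemma is classical (Caffarelli et al., 1985), and we include its short proof.

**Lemma 3 (Deleting coordinates).** *If $x\in\mathbb R^r$ has $e_1(x),\dots,e_k(x)>0$, then the coordinates left after deleting at most $k-1$ of them have a positive sum.*

*Proof.* Delete $x_i$, and let $e_j'$ be the symmetric polynomials of the rest. By iteration it suffices to show $e_j'>0$ for $j\le k-1$.

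Suppose that $j\le k-1$ is the first index with $e_j'\le0$. From $e_j'+x_ie_{j-1}'>0$ we get $x_i>|e_j'|/e_{j-1}'$. From $e_{j+1}'+x_ie_j'>0$ we then get $e_{j+1}'e_{j-1}'>(e_j')^2$. This contradicts Newton's inequality. ∎

### A.3 Proofs of the Test Error Bounds

**Proof of Theorem 1.** The variable $W=\operatorname{Tr}K-\operatorname{tr}_RK$ has mean zero and variance $2\|K\|_F^2/t\ge\mu_1^2/t$. The variables $W$, $\|\epsilon\|$ and $\operatorname{sign}\langle f^*,\epsilon\rangle_n$ are independent. By (F4), for a small absolute constant $\alpha\in(0,1)$, the event
$$W\ge\alpha\mu_1/\sqrt t,\qquad\|\epsilon\|_n^2\ge\alpha\sigma^2,\qquad\langle f^*,\epsilon\rangle_n\le0$$
has probability at least $1/5$. We work on this event. For every $Z$ we have $\Delta\ge W$.

Since $\lambda\partial_\lambda H=-H(I-H)$, (2) gives
$$\lambda\partial_\lambda\hat L_\lambda(\hat f)=\rho,\qquad\lambda\partial_\lambda\hat L(\hat f)\le2\rho,\qquad\partial_\lambda D\le0 .$$
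Writing $\mathcal L=2D/n+(2\Delta/s+1)\hat L_\lambda(\hat f)+\hat L(\hat f)$, we obtain
$$0\le\lambda\partial_\lambda\mathcal L^{\rm split}\le3\rho-\frac{2\Delta}{s}\hat L(\hat f).$$
Also $H^2\preceq(\mu_1/s)H(I-H)$, so $\|\hat f\|_n^2\le\mu_1\rho/s$. Together these give
$$\Delta\,\hat L(\hat f)\,\|\hat f\|_n^2\le\tfrac32\mu_1\rho^2. \tag{6}$$

Let $\xi=\|\hat f-f^*\|_n$ and $\omega=\min\{\|f^*\|_n,\|\epsilon\|_n\}$. If $\xi\ge\omega/2$, the claim follows. Otherwise $\|\hat f\|_n\ge\omega/2$ and $\hat L(\hat f)\ge\|\epsilon\|_n^2/4$. By (2),
$$\rho=\langle f^*,\epsilon\rangle_n+\langle\hat f-f^*,\epsilon-\hat f\rangle_n\le\xi\,(\|\epsilon\|_n+\|\hat f\|_n).$$
Substituting in (6),
$$\frac{\Delta}{\mu_1}\le6\xi^2\Big(\frac1{\|\hat f\|_n}+\frac1{\|\epsilon\|_n}\Big)^2\le\frac{54\,\xi^2}{\omega^2}.$$
Thus $\xi^2\ge\alpha\omega^2/(54\sqrt t)$, and $\omega^2\ge\alpha\min\{\|f^*\|_n^2,\sigma^2\}$. ∎

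**Proof of Theorem 2.** Let $\eta=n^{-b}$, where $b$ is a large absolute constant, and put $a_0=3b+1$. All implied constants below are absolute.

*Step 1: the design.* Partition the indices into $J$ clusters, each made of $d+1$ nonempty groups. Let $\Pi$ project onto the vectors that are constant on groups. It has rank $J(d+1)$.

Let $\mathbf 1_h$ be the indicator of cluster $h$. Let the columns of $U_h\in\mathbb R^{n\times d}$ be an orthonormal basis of the group-constant vectors that are supported on cluster $h$ and orthogonal to $\mathbf 1_h$. Define
$$A=\operatorname{diag}(I_{t+2},\ d^{-1}I_{d-t-2}),\qquad o_h=(h/\eta,0,\dots,0).$$
For $i$ in cluster $h$, let $x_i=o_h+\eta v_i$, where $v_i^\top$ is row $i$ of $U_hA$. Then $\|v_i\|\le1$ and $\|x_i\|\le n^{a_0}$. Inputs in one group coincide, so every function $f$ satisfies
$$\hat L(f)=\|(I-\Pi)Y\|_n^2+\|f-\Pi Y\|_n^2. \tag{7}$$

*Step 2: the benchmark.* Write $g_h=k_1(o_h,\cdot)$. Take $\gamma=1$, the centers $o_h$, and $s=\eta$. Then $\operatorname{Tr}H\le J$ and $\operatorname{Tr}(K-\widetilde K)\le n\eta^2$. The function $\sum_hg_h$ has norm at most $J$ and values $1+O(n\eta^2)$ on $X$.

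We always have $\hat L_\lambda(\hat f)\le\|Y\|_n^2$, and here $\mathbb E\|Y\|_n^2\le2$. The last two terms of (1) sum to at most $2\hat L_\lambda(f)$ for any $f\in\mathcal H_Z$. Therefore $\mathcal E\le2J/n+O(n^2\eta)$. This is at most $m/n$ for large $b$, because $m\ge3J$.

*Step 3: centers adapted to the probes.* The matrix $\Xi_h=U_h^\top R$ is standard Gaussian of size $d\times t$. The vector $y_h=U_h^\top Y=U_h^\top\epsilon$ is isotropic Gaussian and independent of it. Almost surely the columns of $A\Xi_h$ and the vector $A^{-1}y_h$ span a space of dimension $t+1$. Let $u_{h,1},\dots,u_{h,t+1}$ be an orthonormal basis of this space.

Let $\theta_1$ have $\gamma=1$, $s=\eta^3$, and the $J(t+2)$ centers $o_h$ and $o_h+\eta u_{h,j}$. Then $\mathcal H_Z$ is spanned by the $g_h$ and the functions
$$\psi_{h,j}(x)=g_h(x)\,\frac{e^{\eta\langle u_{h,j},x-o_h\rangle}-1}{\eta}.$$

*Step 4: the estimated residual.* Put $\ell_{h,v}(x)=\langle v,x-o_h\rangle g_h(x)$. This is linear in $v$ and has norm $\|v\|$. Expanding (4) around $o_h$ gives, in the norm of $\mathcal H$,
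$$k_1(x_i,\cdot)=g_h+\eta\ell_{h,v_i}+O(\eta^2),\qquad\psi_{h,j}=\ell_{h,u_{h,j}}+O(\eta).$$
So for each probe $r$,
$$\sum_ir_ik_1(x_i,\cdot)=\sum_h\big[(\mathbf 1_h^\top r)g_h+\eta\,\ell_{h,AU_h^\top r}\big]+O(\eta^2\sqrt n\|r\|).$$
The vector $AU_h^\top r$ is a combination of the $u_{h,j}$. Replacing each $\ell_{h,u_{h,j}}$ by $\psi_{h,j}$ gives an element of $\mathcal H_Z$, with a further error of the same order. By (3), $\Delta=O(n\eta^4\|R\|_F^2/t)$. Since $R$ and $Y$ are independent, the second term of (1) has expectation $O(n^2\eta)$.

*Step 5: the fit.* Let $B$ have columns $g_h(X)$ and $\psi_{h,j}(X)/\eta$. Let $B_0$ have columns $\mathbf 1_h$ and $U_hAu_{h,j}$. Their entries differ by $O(\eta^2)$. Within a cluster this follows from Taylor expansion, and across clusters from the separation $1/\eta$.

Thus $\|B-B_0\|=O(n\eta^2)$, while $s_{\min}(B_0)\ge1/d$. For large $b$ both matrices have full column rank, and
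$$\|P_B-P_{B_0}\|\le\|B-B_0\|/s_{\min}(B_0)=O(n^2\eta^2). \tag{8}$$

The range of $B_0$ is the orthogonal sum over $h$ of $\operatorname{span}(\mathbf 1_h)$ and $U_h\operatorname{span}(A^2\Xi_h,y_h)$. It contains $\Pi Y$, so $\Pi Y=B_0\beta$ with $\|\beta\|\le d\|Y\|$. Combining the $g_h$ and $\psi_{h,j}/\eta$ with coefficients $\beta$ gives $f\in\mathcal H_Z$ with
$$\|f(X)-\Pi Y\|=O(n^2\eta^2\|Y\|),\qquad\|f\|_{\mathcal H}=O(\sqrt n\,d\|Y\|/\eta).$$
By (7), and since $\lambda=\eta^3/n$,
$$\hat L_\lambda(f)\le\|(I-\Pi)Y\|_n^2+O(n^4\eta\|Y\|_n^2).$$

*Step 6: the estimated effective dimension.* We claim that $\mathbb E\operatorname{tr}_RP_{B_0}\le3m$. Fix a cluster and drop its index. The constant direction contributes $1$ in expectation.

For the range of $G=A^2\Xi$, we split the rows as in the analysis of randomized range finders (Halko et al., 2011). Let $\Xi'$ be the first $t+2$ rows of $\Xi$ and $\Xi''$ the others. Let $Q$ be the coordinate projection onto the latter rows. Then $\|QP_G\|\le d^{-2}\|\Xi''\|\,\|\Xi'^\dagger\|$, so
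$$\|P_G\Xi\|_F\le\|\Xi'\|_F+d^{-2}\|\Xi''\|_F^2\,\|\Xi'^\dagger\|_F .$$
We use independence, (F1), the bound $\mathbb E\|\Xi''\|_F^4\le d^2t^2$, and Minkowski's inequality. They give
$$t^{-1}\mathbb E\|P_G\Xi\|_F^2\le\big(\sqrt{t+2}+t/d\big)^2\le2(t+2).$$

The remaining direction is that of $(I-P_G)y$. Given $\Xi$, it is uniform in a space of dimension $d-t$. It therefore contributes at most $d/(d-t)\le2$ in expectation. The total for one cluster is at most $3(t+2)$, which proves the claim.

Since $H\preceq P_B$, (8) now gives $\mathbb ED\le3m+O(n^3\eta^2)$.

*Step 7: conclusion.* For large $b$, Steps 4 to 6 give
$$\mathbb E\inf_\theta\mathcal L^{\rm pair}(\theta)\le2\,\mathbb E\|(I-\Pi)Y\|_n^2+\frac{6m+1}{n}.$$
On the other hand, $\mathcal L^{\rm pair}(\hat\theta)\ge2\hat L(\hat f_{\hat\theta})$. By (7) and the definition of tuning,
$$\mathbb E\|\hat f_{\hat\theta}-\Pi Y\|_n^2\le\frac{3m+1}{n}\le\frac{4m}{n}.$$
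Finally, $\Pi Y-f^*(X)=\Pi\epsilon$ and $\mathbb E\|\Pi\epsilon\|_n^2=\sigma^2J(d+1)/n$. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.** For deterministic $\theta$, the probe estimates are unbiased and independent of $\epsilon$. So $\mathbb E\mathcal L^{\rm pair}(\theta)=\mathbb E\mathcal L^{\rm exact}(\theta)$, and in all three cases
$$\mathbb E\mathcal L(\hat\theta)\le\mathcal E+2\sigma^2+1/n .$$
Lemma 1 then gives
$$\mathbb EL(\hat f_{\hat\theta})\le\mathcal E+\frac{1+4\sigma^2}{n}+4\,\mathbb E\max_\gamma\|\Pi_\gamma\epsilon\|_n^2 .$$
Let $N^*=\max_\gamma N_\gamma\le n$. By (F3) and Jensen's inequality,
$$\mathbb E\big[\max_\gamma\|\Pi_\gamma\epsilon\|^2\,\big|\,R\big]\le\sigma^2\big(2(N^*+1)+4\log|\Gamma|\big).$$
Lemma 2, a union bound and integration over $u$ give $\mathbb EN^*\le C(M+\log|\Gamma|+2)$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 3(c), since $\log n/\log2m\le1/\beta$.

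For the lower bound, set $d'=\min\{d,n-1\}$ and
$$J=\min\{\lfloor m/(t+2)\rfloor,\ \lfloor n/(d'+1)\rfloor\}\ge1 .$$
Then $J(d'+1)\ge\frac16\min\{md/t,n\}$, and $d'\ge2t+2$ for large $C_0$. Place the design of Theorem 2 in the first $d'$ coordinates. Its proof is unchanged when the centers range over $\mathbb R^d$, because (7) holds for all functions.

Since $\sigma^2J(d'+1)\ge C_0m/6$, the excess error is at least $\sigma^2J(d'+1)/(8n)$ for large $C_0$. ∎

### A.4 Proofs of the Approximation Bounds

Blekherman et al. (2022) relate elementary symmetric polynomials to matrices whose small principal submatrices are all positive semidefinite. Here some submatrices may be indefinite, so we use an averaged version of that idea.

**Proof of Theorem 4.** By rotation invariance and restriction to the range of $K$, assume that $K=\operatorname{diag}(\mu_1,\dots,\mu_r)\succ0$ and that $R$ has $r$ rows. Consider
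$$A=\pm K^{1/2}(RR^\top-\tau^2I)K^{1/2}.$$
For the lower bound take the sign $+$ and $\tau=\sqrt t(1-\kappa)$, where we may assume $\kappa<1$. For the upper bound take the sign $-$ and $\tau=\sqrt t(1+\kappa)$.

Write $\widetilde K=K^{1/2}BK^{1/2}$, with $0\preceq B\preceq I$ of rank at most $m$. The inequality to prove is $\operatorname{Tr}((I-B)A)\ge0$. Now $\operatorname{Tr}(BA)$ is at most the sum of the positive values among the $m$ largest eigenvalues of $A$. By Lemma 3, it suffices that the eigenvalues of $A$ have $e_j>0$ for all $j\le\min\{m+1,r\}$.

Fix such a $j$. The value $e_j$ is the sum of the principal minors of $A$ of order $j$. It is therefore a positive multiple of
$$T=\sum_{|S|=j}w_S\det\big(\pm(R_SR_S^\top-\tau^2I)\big).$$
Here $R_S$ keeps the rows in $S$, and $w_S\propto\prod_{i\in S}\mu_i$ are deterministic weights summing to one.

Let $s_1,\dots,s_j$ be the singular values of $R_S$, padded with zeros if $j>t$. Call $S$ *bad* if some $s_i$ violates $\pm(s_i-\tau)\ge v$. By (F1), this has probability at most $e^{-v^2/2}$. Define
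$$F_S=\sum_{i=1}^j\Big(\log\max\{|s_i-\tau|,v\}+\log\max\{s_i+\tau,v\}\Big).$$
The determinant indexed by $S$ equals $e^{F_S}$ when $S$ is not bad, and it is always at least $-e^{F_S}$. By Jensen's inequality,
$$T\ge\exp\Big(\sum_Sw_SF_S\Big)-2\sum_Sw_Se^{F_S}\mathbf 1\{S\text{ bad}\}. \tag{9}$$

The vector of singular values is $1$-Lipschitz in Frobenius norm. So each $F_S$, and hence $\sum_Sw_SF_S$, is Lipschitz in $R$ with constant $2\sqrt j/v\le v/4$. All the $F_S$ have the same mean $\bar F$. By (F2), the first term in (9) exceeds $e^{\bar F-v^2/16}$ with probability at least $1-e^{-v^2/32}$.

By Cauchy–Schwarz and (F2),
$$\mathbb E\big[e^{F_S}\mathbf 1\{S\text{ bad}\}\big]\le e^{\bar F+v^2/16-v^2/4}.$$
By Markov's inequality, the subtracted term in (9) is below $e^{\bar F-v^2/16}$ with probability at least $1-2e^{-v^2/8}$.

Hence $\mathbb P(T\le0)\le3e^{-v^2/32}$. A union bound over $j$ and the two signs gives failure probability at most $6(m+1)e^{-v^2/32}\le\delta$. ∎

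The last proof uses the polynomial behavior of flat kernels, an idea from Driscoll and Fornberg (2002).

**Proof of Theorem 5.** The design has at least $m+1$ distinct points, so $\operatorname{Tr}(K-\widetilde K)>0$ for all $Z$. Let $\mathcal P$ be the space of polynomials of degree at most $q$, which has dimension $m+1$.

Take an irreducible $p$ of degree $q$ that takes both signs. By (F6), the only elements of $\mathcal P$ vanishing on its zero set are its scalar multiples. We can therefore choose $m$ zeros $Z$ of $p$ whose evaluation functionals span the annihilator of $p$ in $\mathcal P^*$.

Let $E=\operatorname{diag}(e^{\|x_i\|^2/2\gamma^2})$, which tends to $I$, and set $K'=E(K-\widetilde K)E$. For $c\in\mathbb R^n$ and $\beta\in\mathbb R^m$, define
$$\Lambda_{c,\beta}(g)=\sum_ic_ig(x_i)-\sum_j\beta_jg(z_j).$$
By (3) and (4),
$$c^\top K'c=\min_\beta\sum_\alpha\frac{\Lambda_{c,\beta}(x^\alpha)^2}{\gamma^{2|\alpha|}\,\alpha!}.$$

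If $c\perp p(X)$, some $\beta$ independent of $\gamma$ makes $\Lambda_{c,\beta}$ vanish on $\mathcal P$. So $c^\top K'c=O(\gamma^{-2q-2})$.

If $c=p(X)$, then $\Lambda_{c,\beta}(p)=\|p(X)\|^2>0$ for every $\beta$. Cauchy–Schwarz over the coefficients of $p$ gives $c^\top K'c=\Omega(\gamma^{-2q})$.

Since $K'\succeq0$, these two estimates imply
$$\frac{K-\widetilde K}{\operatorname{Tr}(K-\widetilde K)}\longrightarrow\frac{p(X)p(X)^\top}{\|p(X)\|^2}\qquad(\gamma\to\infty).$$
For these centers the ratio in the theorem tends to $\|R^\top p(X)\|^2/(t\|p(X)\|^2)$.

It remains to approximate each nonzero element of $V$ by such a $p(X)$. Its polynomial takes both signs, because its values on $X$ sum to zero. This condition is open in $\mathcal P$.

Irreducible polynomials of degree $q$ are dense in $\mathcal P$. Indeed, products of factors of degrees $j$ and $q-j$, with $1\le j<q$, form a semialgebraic set of dimension at most
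$$\binom{j+d}{d}+\binom{q-j+d}{d}-1<\binom{q+d}{d},$$
where the strict inequality uses $d\ge2$. Approximating the minimizing and maximizing unit vectors of $V$ proves the two claims. ∎
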